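# Finite energy of $L^2$-optimal Dirichlet boundary controls of planar Stokes flows and Weil–Petersson curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary control of Stokes flows with $L^2$ regularization in a bounded, simply connected, planar Lipschitz domain. In a convex polygon the optimal control is known to have possible jumps at the corners, and then the optimal flow has infinite energy. We determine exactly the domains in which the optimal control belongs to the energy space $H^{1/2}$ for every target in $H^s$, for any fixed $0<s<1$. The boundary must be a Weil–Petersson curve, and one further explicit integral of the Riemann map must be finite. For convex domains the criterion says that the curvature measure has finite logarithmic energy. The proof rests on a description of the control in Lipschitz Weil–Petersson domains: its tangential component is a continuous function times the square of the Poisson kernel. Examples show that the second condition cannot be dropped, and give a sharp threshold in a family of $C^1$ domains.

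## 1. Introduction

In Dirichlet boundary control, the $L^2(\Gamma)$ norm is the simplest control penalty to implement, but it does not force the state to have finite energy. One hopes that the optimality system restores the missing regularity. For the Poisson equation in convex polygons and polyhedra it does: the optimal control belongs to $H^{1/2}(\Gamma)$; see [1, 5, 17].

Stokes flows behave differently. Gong, Mateos, Singler and Zhang [10] showed that the $L^2$-regularized optimal control can jump at the corners of a convex polygon, because it contains the product of the adjoint pressure and the unit normal. This led them to replace the penalty by an $H^{1/2}(\Gamma)$ seminorm. In smooth domains, where the $L^2$ penalty was studied in [11], there is no such obstruction. Finite element error estimates for the $L^2$ problem in polygons were later given in [23].

In this work we ask where the dividing line lies: *in which domains does the $L^2$ penalty already produce optimal flows of finite energy?*

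Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain with boundary $\Gamma$ and outer unit normal $\mathbf n$. We identify vectors with complex numbers, so that $\boldsymbol\tau=i\mathbf n$ is the unit tangent. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the real $L^2$ inner products on $\Omega$ and $\Gamma$, and set
$$
\mathbf V^0(\Gamma)=\{\mathbf u\in \mathbf L^2(\Gamma):(\mathbf u,\mathbf n)_\Gamma=0\},\qquad \mathbf L^{2+}(\Omega)=\bigcup_{\ell>2}\mathbf L^\ell(\Omega).
$$
Given $\alpha>0$ and a target $\mathbf y_d\in\mathbf L^2(\Omega)$, the control problem is
$$
\min_{\mathbf u\in\mathbf V^0(\Gamma)}J_0(\mathbf u)=\frac12\|\mathbf y_{\mathbf u}-\mathbf y_d\|_{\mathbf L^2(\Omega)}^2+\frac\alpha2\|\mathbf u\|^2_{\mathbf L^2(\Gamma)},\tag{1.1}
$$
where $\mathbf y_{\mathbf u}$ solves
$$
-\Delta\mathbf y+\nabla p=\mathbf 0,\quad \nabla\cdot\mathbf y=0\quad\text{in }\Omega,\qquad \mathbf y=\mathbf u\quad\text{on }\Gamma.\tag{1.2}
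$$
We denote the optimal control by $\mathbf u_0$ and the optimal state by $\mathbf y_0$.

Let $f$ map the unit disc $\mathbb D$ conformally onto $\Omega$, let $\mathbb T=\partial\mathbb D$, and put
$$
b=\log f',\qquad \theta=\operatorname{Im}b,\qquad w=|f'|^{-2}.
$$
The curve $\Gamma$ is called a *Weil–Petersson curve* if $b'=f''/f'\in L^2(\mathbb D)$. This class comes from Teichmüller theory [20], and it is also the class of curves of finite Loewner energy [21]. For such a curve $w$ is integrable on $\mathbb T$, and we define
$$
\Psi(\zeta)=\frac1{2\pi}\int_{\mathbb T}\frac{\eta+\zeta}{\eta-\zeta}\,\frac{|d\eta|}{|f'(\eta)|^2}.
$$

Fix $0<s<1$. Our main result, Theorem 5.1, states that $\mathbf u_0\in\mathbf H^{1/2}(\Gamma)$ for every $\mathbf y_d\in\mathbf H^s(\Omega)$ if and only if $\Gamma$ is a Weil–Petersson curve and
$$
\int_{\mathbb D}|\Psi|^2\,\Big|\frac{f''}{f'}\Big|^2\,dA<\infty.\tag{1.3}
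$$
For a convex domain with curvature measure $\kappa$, these two conditions together are equivalent to
$$
\int_\Gamma\int_\Gamma\log\frac1{|x-x'|}\,d\kappa(x)\,d\kappa(x')<\infty.\tag{1.4}
$$
Polygons fail (1.4) because $\kappa$ has atoms. Some convex $C^1$ domains also fail it, while every convex $C^{1,\gamma}$ domain with $\gamma>0$ satisfies it.

The closest regularity results that we know of are the following. Breit and Gaudin [4] obtain Sobolev and Besov regularity for the Stokes system when the boundary charts have small norm in the multiplier spaces of Maz'ya and Shaposhnikova [14]. For the Stokes system these are sufficient conditions. Kozlov and Maz'ya proved that the velocity gradient is bounded in plane convex domains [12]. They also derived asymptotic formulas for elliptic equations at a single point of a Lipschitz boundary with small slope [13]. Those formulas are the nearest precedent for our Theorem 4.1, which describes the wall vorticity along the whole boundary at once.

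We use two known ideas. One is the complex formulation of plane Stokes flow, with the vorticity orthogonal to holomorphic functions [8, 9, 16]. The other is the description of Weil–Petersson curves by their tangents, due to Bishop [2, 3] and, for curves through infinity, to Shen and Wu [19].

In Section 2 we write the optimality system in complex form. Section 3 contains estimates in the unit disc. In Section 4 we describe the optimal control in Weil–Petersson domains, and in Section 5 we prove the characterization. Section 6 gives examples.

## 2. Regularity results

We first recall the $L^2$ theory of the state equation; see [7], and [15] for a treatment that includes the plane.

**Theorem 2.1.** *For $\mathbf u\in\mathbf V^0(\Gamma)$, problem (1.2) has a unique velocity $\mathbf y_{\mathbf u}$ with nontangential maximal function in $L^2(\Gamma)$ and nontangential limit $\mathbf u$ almost everywhere. The operator $\mathbf E\mathbf u=\mathbf y_{\mathbf u}$ is bounded from $\mathbf V^0(\Gamma)$ to $\mathbf L^4(\Omega)$. Moreover, $\mathbf y_{\mathbf u}\in\mathbf H^1(\Omega)$ if and only if $\mathbf u\in\mathbf H^{1/2}(\Gamma)$, and then $\mathbf y_{\mathbf u}$ is the variational solution.*

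Let $\mathbf E^\star:\mathbf L^2(\Omega)\to\mathbf V^0(\Gamma)$ be the adjoint. The unique solution of (1.1) is characterized by
$$
\alpha\mathbf u_0+\mathbf E^\star\mathbf g=\mathbf 0,\qquad \mathbf g=\mathbf y_0-\mathbf y_d.\tag{2.1}
$$
If $\mathbf y_d\in\mathbf L^{2+}(\Omega)$, then $\mathbf g\in\mathbf L^{2+}(\Omega)$.

For any $\mathbf g\in\mathbf L^{2+}(\Omega)$, let $(\mathbf z,q)\in\mathbf H_0^1(\Omega)\times L^2(\Omega)$ solve $-\Delta\mathbf z+\nabla q=\mathbf g$, $\nabla\cdot\mathbf z=0$. Put
$$
\omega=\operatorname{curl}\mathbf z,\qquad \Phi=\omega+iq.
$$
Below, $\partial$ and $\bar\partial$ are the Wirtinger derivatives.

**Lemma 2.2.** *We have $2\bar\partial\Phi=i\mathbf g$, and $\int_\Omega\omega\bar k\,dA=0$ for every holomorphic $k\in L^2(\Omega)$. The function $\Phi$ has nontangential limits almost everywhere. For a suitable choice of the additive constant in $q$,*
$$
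\mathbf E^\star\mathbf g=-\Phi\boldsymbol\tau=q\mathbf n-\omega\boldsymbol\tau .\tag{2.2}
$$

*Proof.* The orthogonality follows from $i\omega=2\partial\mathbf z$ and $\mathbf z\in\mathbf H^1_0(\Omega)$.

Let $\mathbf t=\mathbf E^\star\mathbf g$. If $\mathbf v\in\mathbf H^1(\Omega)$ is divergence free, we test the equation for $\mathbf z$ with $\mathbf v-\mathbf E(\mathbf v|_\Gamma)$ and obtain $(\mathbf t,\mathbf v)_\Gamma=(\mathbf g,\mathbf v)-(\nabla\mathbf z,\nabla\mathbf v)$. The divergence maps $\mathbf H^1(\Omega)$ onto $L^2(\Omega)$, and $(\nabla\mathbf z,\nabla\mathbf v)=(\omega,\operatorname{curl}\mathbf v)$ for every $\mathbf v\in\mathbf H^1(\Omega)$. Hence there is $q\in L^2(\Omega)$ such that
$$
(\mathbf t,\mathbf v)_\Gamma=(\mathbf g,\mathbf v)-(\omega,\operatorname{curl}\mathbf v)+(q,\nabla\cdot\mathbf v)\qquad\forall\,\mathbf v\in\mathbf H^1(\Omega).
$$
This $q$ is a pressure for $\mathbf z$. Taking $\mathbf v=\bar\chi$ and $\mathbf v=i\bar\chi$ gives
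$$
\int_\Gamma i\mathbf t\,\chi\,ds=\int_\Omega(i\mathbf g\chi+2\Phi\,\bar\partial\chi)\,dA\qquad\forall\,\chi\in H^1(\Omega;\mathbb C).
$$
In particular $2\bar\partial\Phi=i\mathbf g$.

The Cauchy transform gives a solution $\Phi_1\in W^{1,\ell}(\Omega)\subset C(\overline\Omega)$ of the same equation, for some $\ell>2$. Put $H=\Phi-\Phi_1$ in $\Omega$ and $k=-\mathbf t/\boldsymbol\tau-\Phi_1$ on $\Gamma$. Green's formula yields
$$
\int_\Gamma k\chi\,\mathbf n\,ds=2\int_\Omega H\,\bar\partial\chi\,dA .
$$
Thus $\int_\Gamma k(x)x^j\,dx=0$ for $j\ge0$. Taking $\chi=1/(x-x_0)$, cut off near $x_0\in\Omega$, shows that $H$ is the Cauchy integral of $k$. By [6, Theorem 10.4], these two properties imply that $H$ has nontangential limit $k$ almost everywhere. This is (2.2). ∎

We use some standard facts about the Riemann map of a Lipschitz domain [18]. It extends to a homeomorphism of the closures, which is Hölder continuous together with its inverse. Null sets of $\mathbb T$ and $\Gamma$ correspond, almost every radius is mapped to a nontangential arc, and
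$$
\boldsymbol\tau\circ f=i\zeta e^{i\theta}\quad\text{a.e. on }\mathbb T.\tag{2.3}
$$
By conformal invariance of the Dirichlet integral, $\mathbf u\in\mathbf H^{1/2}(\Gamma)$ if and only if $\mathbf u\circ f\in H^{1/2}(\mathbb T)$.

**Theorem 2.3** (Bishop [2, 3]). *A closed Jordan curve is Weil–Petersson if and only if it is chord-arc and its arclength parametrization belongs to $H^{3/2}$. In particular, our curve $\Gamma$ is Weil–Petersson if and only if $\mathbf n\in\mathbf H^{1/2}(\Gamma)$.*

## 3. Estimates in the unit disc

In this section and the next we assume that $b'\in L^2(\mathbb D)$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb D)$, and
$$
\|k\|_{2,r}=\|k\|_{L^2(\{r<|\zeta|<1\})},\qquad \|k\|_{\mathrm{rad},r}=\sup_{\xi\in\mathbb T}\int_r^1|k(\rho\xi)|\,d\rho,\qquad\|k\|_{\mathrm{rad}}=\|k\|_{\mathrm{rad},0}.
$$
Let
$$
\delta(\zeta)=1-|\zeta|^2,\qquad \Lambda(\zeta,\eta)=\frac{|1-\zeta\bar\eta|^2}{\delta(\zeta)\delta(\eta)},\qquad M_\zeta(x)=\frac{\zeta-x}{1-\bar\zeta x}.
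$$
Then $\Lambda=\cosh^2(d/2)$, where $d$ is the hyperbolic distance, and $\Lambda(\zeta,M_\zeta(x))=1/\delta(x)$. For $c>1/2$ we have, uniformly in $\eta\in\mathbb D$ and $\xi\in\mathbb T$,
$$
\int_{\mathbb D}\Lambda(\zeta,\eta)^{-2c}\,\frac{dA(\zeta)}{\delta(\zeta)^2}\le C,\qquad \int_0^1\Lambda(\rho\xi,\eta)^{-c}\,\frac{d\rho}{\delta(\rho)}\le C.\tag{3.1}
$$
The first bound follows from Möbius invariance. The second holds because a diameter is a geodesic, and the nearest point projection onto it does not increase $d$.

We call $m>0$ a *weight with constant $A$* if $m(\zeta)\le A\Lambda(\zeta,\eta)^{1/16}m(\eta)$ for all $\zeta,\eta$. We call $m$ *slowly varying* if $m(\zeta)\le C_\epsilon\Lambda(\zeta,\eta)^\epsilon m(\eta)$ for every $\epsilon>0$. In that case $m^{\pm1}\le C_\epsilon\delta^{-\epsilon}$. Products and real powers of slowly varying functions are slowly varying.

Integration along geodesics shows that a smooth $m>0$ is slowly varying whenever $\delta|\nabla\log m|\to0$ as $|\zeta|\to1$. The mean value inequality gives $\delta|b'|\to0$, so in the same way
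$$
e^{|b(\zeta)-b(\eta)|}\le C_\epsilon\Lambda(\zeta,\eta)^\epsilon\qquad\forall\epsilon>0.\tag{3.2}
$$
In particular $|f'|$ and $w$ are slowly varying.

All our error terms will be bounded by the quantities
$$
B[k](\zeta)=\Big(\int_{\mathbb D}|k(\eta)|^2\Lambda(\zeta,\eta)^{-3/4}dA(\eta)\Big)^{1/2},\qquad N[k]=\frac{B[b']\,B[k]}{\delta}.
$$
The first is the Möbius invariant integral used in the theory of $Q_p$ spaces [22].

**Lemma 3.1.** *(a) If $m_1,m_2$ are weights and $k=\delta^{-1}m_1B[k_1]\,m_2B[k_2]$, then*
$$
\|k\|+\|k\|_{\mathrm{rad}}\le C\|m_1k_1\|\,\|m_2k_2\|.
$$
*(b) We have $B[b']\to0$ as $|\zeta|\to1$. There is a function $\varepsilon(r)$, tending to $0$ as $r\to1$, such that for every weight $m$ with constant $A$,*
$$
\|mN[k]\|_{2,r}+\|mN[k]\|_{\mathrm{rad},r}\le A\,\varepsilon(r)\|mk\|.
$$
*(c) If $k\ge0$, $\delta^{1/16}k\in L^2$, and $k\le k_0+CN[k]$ with $k_0\in L^2$, then $k\in L^2$.*

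*Proof.* For $G\ge0$ put
$$
|G|_r=\Big(\int_{r<|\zeta|<1}G^4\,\frac{dA}{\delta^2}\Big)^{1/4}+\sup_\xi\Big(\int_r^1G(\rho\xi)^2\,\frac{d\rho}{\delta(\rho)}\Big)^{1/2}.
$$
By the Cauchy–Schwarz inequality,
$$
\|G_1G_2/\delta\|_{2,r}+\|G_1G_2/\delta\|_{\mathrm{rad},r}\le|G_1|_r|G_2|_r .
$$
For a weight $m$ we have $m^2B[k]^2\le A^2\int|mk|^2\Lambda^{-5/8}dA$. Minkowski's inequality and (3.1) with $c=5/8$ give $|mB[k]|_0\le CA\|mk\|$. This proves (a).

For (b), split $b'=k_1+k_2$, where $k_1$ is the restriction of $b'$ to $|\eta|\le r_1$. Then
$$
B[k_1]\le C_{r_1}\|b'\|\,\delta^{3/8},\qquad \sup B[k_2]+|B[k_2]|_0\le C\|b'\|_{2,r_1}.
$$
Since $|\delta^{3/8}|_r\to0$ as $r\to1$, and $r_1<1$ is arbitrary, we obtain $B[b']\to0$ and $|B[b']|_r\to0$. This proves (b).

For (c), the functions $m=\min\{1,T\delta^{1/16}\}$ are weights with a constant independent of $T$, because $\delta(\zeta)\le4\Lambda(\zeta,\eta)\delta(\eta)$. By (b),
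$$
\|mk\|\le\|k\|_{L^2(\{|\zeta|\le r\})}+\|k_0\|+C\varepsilon(r)\|mk\|,
$$
and $\|mk\|$ is finite. Choose $r$ with $C\varepsilon(r)\le1/2$ and let $T\to\infty$. ∎

For $F$ holomorphic, write $F_\zeta=F\circ M_\zeta-F(\zeta)=\sum_{j\ge1}c_jx^j$. Then
$$
B[F'](\zeta)^2=\int_{\mathbb D}|F_\zeta'|^2\delta^{3/4}dA\asymp\sum_{j\geq 1} j^{1/4}|c_j|^2 .
$$
The Cauchy–Schwarz inequality and the embedding $H^{1/8}(\mathbb T)\subset L^{8/3}(\mathbb T)$ give
$$
|F_\zeta(x)|\le C\delta(x)^{-3/8}B[F'](\zeta),\qquad \|F_\zeta\|_{L^{8/3}(\mathbb T)}\le CB[F'](\zeta).\tag{3.3}
$$
We also note that the Poisson extension $\mathcal PU$ of $U\in L^1(\mathbb T)$ satisfies
$$
|\nabla\mathcal PU(\zeta)|\le C\delta(\zeta)^{-1}\|U\circ M_\zeta\|_{L^1(\mathbb T)}.\tag{3.4}
$$

**Lemma 3.2.** *The function $\Psi$ is well defined, $w\le\operatorname{Re}\Psi$, and $|\Psi|$ is slowly varying. Moreover,*
$$
|\Psi'+2wb'|\le C\,w\,N[b'].\tag{3.5}
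$$

*Proof.* The functions $b_\zeta$ vanish at $0$ and have the same Dirichlet integral as $b$. By the exponential integrability of $H^{1/2}(\mathbb T)$ functions, $\int_{\mathbb T}e^{8|b_\zeta|}\le C$ uniformly in $\zeta$. In particular $1/f'$ belongs to the Hardy space of exponent $2$. Hence $w\in L^1(\mathbb T)$ and $w\le\mathcal Pw=\operatorname{Re}\Psi$.

Fix $\zeta$ and put $F=b-b(\zeta)$. On $\mathbb T$,
$$
w=w(\zeta)\big(1-2\operatorname{Re}F+O(|F|^2e^{2|F|})\big).
$$
Apply $2\partial\mathcal P$ at $\zeta$. The left side gives $\Psi'(\zeta)$, and the first two terms on the right give $-2w(\zeta)b'(\zeta)$. By (3.4), Hölder's inequality and (3.3), the remainder is at most $Cw(\zeta)\delta(\zeta)^{-1}B[b'](\zeta)^2$. This proves (3.5). Finally,
$$
\delta|\Psi'|/|\Psi|\le2\delta|b'|+CB[b']^2\to0\quad\text{as }|\zeta|\to1,
$$
so $|\Psi|$ is slowly varying. ∎

## 4. Stokes Dirichlet boundary control in Weil–Petersson domains

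We now transfer the adjoint equation to the disc. Let $\mathbf g\in\mathbf L^\ell(\Omega)$ and fix $2<\ell_2<\ell_1<\ell<\infty$. Every power of $|f'|$ is integrable, so $\overline{f'}\,(\mathbf g\circ f)\in L^{\ell_1}(\mathbb D)$. Subtracting a Schwarz integral from a Cauchy transform, we obtain $\varphi\in W^{1,\ell_1}(\mathbb D)$, depending linearly and boundedly on $\mathbf g$, with
$$
2\bar\partial\varphi=i\,\overline{f'}\,(\mathbf g\circ f)\ \text{ in }\mathbb D,\qquad\operatorname{Re}\varphi=0\ \text{ on }\mathbb T.\tag{4.1}
$$
These conditions determine $\varphi$ up to an imaginary constant. Define
$$
h=\Phi\circ f-\varphi,\qquad v=\operatorname{Re}h,\qquad\sigma=\operatorname{Re}\varphi,\qquad a=a_{\mathbf g}=v/w.
$$
Then $h$ is holomorphic, $f'h\in L^2$, and $\omega\circ f=aw+\sigma$ with $\sigma\in W_0^{1,\ell_1}(\mathbb D)$.

**Theorem 4.1.** *Suppose that the Lipschitz curve $\Gamma$ is Weil–Petersson, and let $2<\ell<\infty$.*

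*(a) For every $\mathbf g\in\mathbf L^\ell(\Omega)$, the function $a$ extends continuously to $\overline{\mathbb D}$, and*
$$
\sup|a|+\|h'/w\|\le C\|\mathbf g\|_{\mathbf L^\ell(\Omega)}.
$$
*(b) For every $\xi\in\mathbb T$ there is $\mathbf g\in \mathbf C_c^\infty(\Omega)$ with $a_{\mathbf g}(\xi)\ne0$.*

*In particular, if $\mathbf y_d\in\mathbf L^{2+}(\Omega)$, then for some continuous function $a$,*
$$
\alpha\,(\mathbf u_0\cdot\boldsymbol\tau)\circ f=a\,|f'|^{-2}\quad\text{a.e. on }\mathbb T.
$$

The Poisson kernel of $\Omega$ with pole $f(0)$, evaluated at $f(\zeta)$, is $1/(2\pi|f'(\zeta)|)$. So the last formula is the description announced in the abstract.

Let $PF(\zeta)=\pi^{-1}\int_{\mathbb D}F(\eta)(1-\zeta\bar\eta)^{-2}dA(\eta)$ be the Bergman projection. The orthogonality in Lemma 2.2 becomes $P(f'(v+\sigma))=0$, that is,
$$
P(f'v)=R,\qquad\text{where } R=-P(f'\sigma).\tag{4.2}
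$$
Pairing $f'(v+\sigma)$ with $f'h$ and taking real parts gives
$$
\|f'v\|\le\|f'\sigma\|.\tag{4.3}
$$

We have $|\nabla(f'\sigma)|\le C|f'|(|\nabla\sigma|+|\sigma|/\delta)$, so $f'\sigma\in W^{1,\ell_2}(\mathbb D)$ by Hardy's and Hölder's inequalities. Since $P$ is bounded on this space,
$$
\|R'\|_{L^{\ell_2}}+\sup\delta^{2/\ell_2}|R'|\le C\|\sigma\|_{W^{1,\ell_1}}.
$$
Consequently, if $|m|\le C_\epsilon\delta^{-\epsilon}$ for every $\epsilon>0$, then
$$
\|mR'\|+\|mR'\|_{\mathrm{rad}}\le C\|\sigma\|_{W^{1,\ell_1}},\qquad\lim_{r\to1}\|mR'\|_{\mathrm{rad},r}=0.\tag{4.4}
$$

The next lemma is the key step. It shows that dividing $v$ by $w$ removes the term of first order in $b'$.

**Lemma 4.2.** *Let $h$ be holomorphic with $f'h\in L^2$, and let $v=\operatorname{Re}h$ satisfy (4.2). Then*
$$
|h'+2b'v-2R'/f'|\le CN[h'].\tag{4.5}
$$
*Equivalently, $a=v/w$ satisfies*
$$
|\partial a-\overline{f'}R'|\le Cw^{-1}N[h'].\tag{4.6}
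$$

*Proof.* Since $1/f'\in L^2$, we have $h\in L^1$. Hence $(Pv)'=h'/2$. Fix $\zeta$ and write
$$
f'v=v(\zeta)f'+f'(\zeta)\big(v-v(\zeta)\big)+\big(f'-f'(\zeta)\big)\big(v-v(\zeta)\big).
$$
Apply $P$, differentiate at $\zeta$, and divide by $f'(\zeta)$. This gives
$$
\Big(\frac{R'}{f'}-b'v-\frac{h'}2\Big)(\zeta)=\frac2\pi\int_{\mathbb D}\frac{\bar\eta\,\big(e^{b(\eta)-b(\zeta)}-1\big)\big(v(\eta)-v(\zeta)\big)}{(1-\zeta\bar\eta)^3}\,dA(\eta).
$$
Under the substitution $\eta=M_\zeta(x)$,
$$
\frac{dA(\eta)}{|1-\zeta\bar\eta|^{3}}=\frac{dA(x)}{\delta(\zeta)\,|1-\bar\zeta x|}.
$$
By (3.2), $|e^{b_\zeta(x)}-1|\le C\delta(x)^{-1/8}|b_\zeta(x)|$. We apply the pointwise bound in (3.3) to $b$ and to $h$. The integral is then at most
$$
CN[h'](\zeta)\int_{\mathbb D}\frac{\delta(x)^{-7/8}}{|1-\bar\zeta x|}\,dA(x)\le CN[h'](\zeta)\int_0^1(1-\rho)^{-7/8}\log\frac{2}{1-\rho}\,d\rho .
$$
This proves (4.5). Estimate (4.6) follows from $2\partial a=|f'|^2(h'+2b'v)$. ∎

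*Proof of Theorem 4.1.* **Step 1: an a priori estimate.** Let $h$ be as in Lemma 4.2, and assume that $X=\|h'/w\|$ is finite. Put
$$
[\sigma]=\|f'\sigma\|+\|f'R'\|+\|f'R'\|_{\mathrm{rad}} .
$$
By (4.4), $[\sigma]\le C\|\sigma\|_{W^{1,\ell_1}}$. By (4.3) and interior estimates for harmonic functions,
$$
|v|+|h'|\le C_r\|f'\sigma\|\quad\text{for }|\zeta|\le r.\tag{4.7}
$$
We integrate (4.6) along radii, and we take the $L^2$ norm of (4.5) divided by $w$. Lemma 3.1(b) with $m=1/w$ gives
$$
\sup|a|\le C_r[\sigma]+C\varepsilon(r)X,\qquad X\le C_r[\sigma]+2\|b'\|\sup|a|+C\varepsilon(r)X,
$$
where $C$ does not depend on $r$. For $r$ close to $1$ we conclude that
$$
\sup|a|+\|h'/w\|\le C[\sigma].\tag{4.8}
$$
Also, $\|\nabla a\|_{\mathrm{rad},r}\to0$ as $r\to1$, by (4.4), (4.6) and Lemma 3.1(b). So $a(\rho\xi)$ converges uniformly in $\xi$ as $\rho\to1$, and $a\in C(\overline{\mathbb D})$. Finally, the mean value inequality gives $|h'|\le CXw/\delta$, and therefore
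$$
|h-h(0)|\le C_\epsilon X\delta^{-\epsilon}\qquad\forall\epsilon>0.\tag{4.9}
$$

**Step 2: $X$ is finite.** Keep $\sigma$ fixed, and let $f_j(\zeta)=f(r_j\zeta)$ with $1/2\le r_j\uparrow1$. Inequality (3.2) holds for $b_j=\log f_j'$ with the same constants, by the Schwarz–Pick lemma. Also $\|b_j'\|_{2,r}\le\|b'\|_{2,r}$ for all $r$, since integral means increase with the radius. Hence $\varepsilon(r)$ and all constants in Step 1 can be chosen independently of $j$.

In the smooth domain $\Omega_j=f_j(\mathbb D)$, let $\psi_j\in H_0^2(\Omega_j)$ solve $\Delta^2\psi_j=\Delta(\sigma\circ f_j^{-1})$. By elliptic regularity, $\psi_j\in W^{3,\ell_1}(\Omega_j)$. Thus
$$
v_j=(\Delta\psi_j)\circ f_j-\sigma
$$
is harmonic and belongs to $W^{1,\ell_1}(\mathbb D)$. Since $\Delta\psi_j$ is orthogonal to the holomorphic functions in $L^2(\Omega_j)$, we have $P(f_j'(v_j+\sigma))=0$.

Write $v_j=\operatorname{Re}h_j$ with $h_j(0)$ real. Step 1 applies to $f_j$ and $h_j$. It shows that the norms $\||f_j'|^2h_j'\|$ are bounded and that $|h_j|\le C_\epsilon\delta^{-\epsilon}$. A subsequence converges locally uniformly to a holomorphic $h_*$. By Fatou's lemma and dominated convergence,
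$$
h_*'/w\in L^2,\qquad f'h_*\in L^2,\qquad P\big(f'(\operatorname{Re}h_*+\sigma)\big)=0 .
$$
Then $P(f'\operatorname{Re}(h-h_*))=0$. Pairing with $f'(h-h_*)$ gives $\operatorname{Re}h=\operatorname{Re}h_*$. Hence $X<\infty$, and (a) follows from Step 1.

**Step 3: proof of (b).** Every real $\sigma\in C_c^\infty(\mathbb D)$ arises from some $\mathbf g\in \mathbf C_c^\infty(\Omega)$: define $\mathbf g$ by (4.1) with $\varphi=\sigma$.

Let $0<t<1$, $\zeta_t=t\xi$ and $\delta_t=1-t^2$. Choose a smooth $\chi_t$, radial about $\zeta_t$ and supported in $|\zeta-\zeta_t|\le\delta_t/4$, with $\int\chi_t\,dA=1$ and $0\le\chi_t\le C\delta_t^{-2}$. Take $\sigma_t=-\pi\delta_t^2\,w\chi_t$. Since $f'w=1/\overline{f'}$ is antiholomorphic, the mean value property gives
$$
R_t(\zeta)=\frac{\delta_t^2}{\overline{f'(\zeta_t)}\,(1-\zeta\bar\zeta_t)^2}.
$$
By (3.2),
$$
|f'R_t'|\le C\delta^{-1}\Lambda(\cdot,\zeta_t)^{-3/4},\qquad \|f'\sigma_t\|\le C\delta_t/|f'(\zeta_t)|\to0\quad\text{as }t\to1 .
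$$
So $[\sigma_t]\le C$ by (3.1), and $\|h_t'/w\|\le C$ by (4.8). For fixed $r$, we have $a_t(r\xi)\to0$ by (4.7). Integration of (4.6) gives, uniformly in $t$,
$$
a_t(\xi)-a_t(r\xi)=2\operatorname{Re}\int_r^1\overline{\Big(\frac{f'(\rho\xi)}{f'(t\xi)}\Big)}\,\frac{d}{d\rho}\frac{\delta_t^2}{(1-\rho t)^2}\,d\rho+O(\varepsilon(r)).
$$
Substitute $x=(\rho-t)/(1-\rho t)$, so that $\delta_t/(1-\rho t)=1+tx$. For fixed $x$, the quotient of derivatives tends to $1$ as $t\to1$, because $\delta|b'|\to0$. It is bounded by $C\delta(x)^{-1/2}$, by (3.2). The main term therefore tends to
$$
2\int_{-1}^12(1+x)\,dx=8 .
$$
Choosing first $r$ and then $t$ close to $1$ gives $a_t(\xi)\neq0$.

The last assertion follows from (2.1), (2.2) and $\sigma|_{\mathbb T}=0$. ∎

## 5. Optimal controls in the energy space

We begin with the main result.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain, and let $\alpha>0$ and $0<s<1$. The following are equivalent.*

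*(i) $\mathbf u_0\in\mathbf H^{1/2}(\Gamma)$ for every $\mathbf y_d\in\mathbf H^s(\Omega)$.*

*(ii) $\mathbf u_0\in\mathbf H^{1/2}(\Gamma)$ for every $\mathbf y_d\in\mathbf L^{2+}(\Omega)$.*

*(iii) $\Gamma$ is a Weil–Petersson curve and (1.3) holds.*

*If $\Gamma$ is Weil–Petersson and (1.3) fails, then $\mathbf u_0\notin\mathbf H^{1/2}(\Gamma)$ for all targets outside a closed hyperplane of $\mathbf L^4(\Omega)$. In particular, this happens for some polynomial target.*

In the next four lemmas we assume that $\Gamma$ is Weil–Petersson and that $\mathbf g\in\mathbf L^{2+}(\Omega)$, and we keep the notation of Section 4.

**Lemma 5.2.** *If $wb'\in L^2$, then $h'\in L^2$ and $\|h'-a\Psi'\|_{\mathrm{rad}}<\infty$.*

*Proof.* By (4.5),
$$
|h'|\le2|a|\,w|b'|+2|R'/f'|+CN[h'].
$$
The first two terms are in $L^2$, and $\delta^{1/16}h'\in L^2$ by Theorem 4.1. Lemma 3.1(c) gives $h'\in L^2$. Next,
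$$
h'-a\Psi'=(h'+2b'v)-a(\Psi'+2wb').
$$
By (4.5) and (3.5), this is bounded by $2|R'/f'|+CN[h']+CwN[b']$. Each term has finite radial norm, by (4.4) and Lemma 3.1(a). ∎

**Lemma 5.3.** *If (1.3) holds, then $\mathbf E^\star\mathbf g\in\mathbf H^{1/2}(\Gamma)$.*

*Proof.* Since $w\le|\Psi|$, Lemma 5.2 applies. By (4.6),
$$
|\Psi||\nabla a|\le C|\Psi f'R'|+C\delta^{-1}\,|\Psi|B[b']\;w^{-1}B[h'] .
$$
The right side has finite radial norm, by (4.4) and by Lemma 3.1(a) with $m_1=|\Psi|$ and $m_2=1/w$. Along the radius ending at $\xi$,
$$
\partial_\rho(h-a\Psi)=\xi(h'-a\Psi')-\Psi\,\partial_\rho a .
$$
Hence $h-a\Psi$ is bounded in $\mathbb D$, and (1.3) gives $hb'\in L^2$.

Since $h'\in L^2$, $|\nabla\theta|=|b'|$ and $\varphi\in H^1\cap L^\infty$, the function $i\zeta e^{i\theta}(h+\varphi)$ belongs to $H^1(\mathbb D)$. By (2.2) and (2.3), its boundary value is $-(\mathbf E^\star\mathbf g)\circ f$. ∎

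For the converse we must exclude cancellation between the oscillations of $\boldsymbol\tau$ and those of $\Phi$. We do this by looking at the antiholomorphic part of their product.

**Lemma 5.4.** *If $\mathbf E^\star\mathbf g\in\mathbf H^{1/2}(\Gamma)$, then $hb'\in L^2$ and $h'\in L^2$.*

*Proof.* Since $e^{i\theta}\varphi\in H^1(\mathbb D)$, the boundary function $U=e^{i\theta}h$ belongs to $H^{1/2}(\mathbb T)$. Thus $\nabla\mathcal PU\in L^2$. Also, $h$ is the Poisson extension of its boundary values, because $B[h'](0)<\infty$.

Fix $\zeta$ and put $F=b-b(\zeta)$. On $\mathbb T$,
$$
e^{-i\theta(\zeta)}U=h+\tfrac12h(\zeta)(F-\bar F)+O\big(|h(\zeta)||F|^2+|F||h-h(\zeta)|\big).
$$
Apply $\bar\partial\mathcal P$ at $\zeta$. The holomorphic terms disappear, and (3.3) and (3.4) give
$$
|hb'|\le C|\nabla\mathcal PU|+C\delta^{-1}B[b']\,\big(|h|B[b']+B[h']\big).\tag{5.1}
$$
By (3.3), $|h(\zeta)|\le|h(\eta)|+C\Lambda(\zeta,\eta)^{3/8}B[h'](\zeta)$. Inserting this in the integral defining $B[b']$ yields
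$$
|h|\,B[b']\le B[hb']+C\|b'\|\,B[h'].\tag{5.2}
$$
Let $k=|hb'|+|h'|$. From (5.1), (5.2) and (4.5),
$$
k\le C\big(|\nabla\mathcal PU|+|R'/f'|\big)+CN[k].
$$
By Theorem 4.1 and (4.9), $\delta^{1/16}k\in L^2$. Lemma 3.1(c) gives $k\in L^2$. ∎

**Lemma 5.5.** *Suppose that for every $\xi\in\mathbb T$ there is $\mathbf g\in\mathbf L^{2+}(\Omega)$ with $\mathbf E^\star\mathbf g\in\mathbf H^{1/2}(\Gamma)$ and $a_{\mathbf g}(\xi)\ne0$. Then (1.3) holds.*

*Proof.* By continuity and compactness, there are finitely many such $\mathbf g_j$ for which $\sum_ja_j^2$ is bounded below by a positive constant on an annulus $r\le|\zeta|\le1$. On this annulus put $c_j=a_j/\sum_la_l^2$. These functions are bounded, and
$$
\sum_jc_ja_j=1,\qquad|\nabla c_j|\le C\sum_l|\nabla a_l| .
$$
By Lemma 5.4, $h_jb'$ and $h_j'$ are in $L^2$. Since $w=\sum_jc_j\operatorname{Re}h_j$, we get $wb'\in L^2$, so Lemma 5.2 applies. Along radii,
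$$
\partial_\rho\Big(\Psi-\sum_jc_jh_j\Big)=\xi\sum_jc_j(a_j\Psi'-h_j')-\sum_jh_j\,\partial_\rho c_j .
$$
The first sum has finite radial norm by Lemma 5.2. For the second, (4.6) and (5.2) give
$$
|h_j||\nabla a_l|\le C|h_jf'R_l'|+C\delta^{-1}\big(B[h_jb']+B[h_j']\big)\,w^{-1}B[h_l'] .
$$
This has finite radial norm by (4.9), (4.4) and Lemma 3.1(a). Hence $|\Psi|\le C(1+\sum_j|h_j|)$, and (1.3) follows. ∎

*Proof of Theorem 5.1.* Lemma 5.3 and (2.1) show that (iii) implies (ii). Sobolev's embedding shows that (ii) implies (i).

Assume (i). The linear map $K:\mathbf y_d\mapsto\mathbf y_0$ is bounded on $\mathbf L^2(\Omega)$ and takes $\mathbf H^s(\Omega)$ into $\mathbf H^1(\Omega)$. By the closed graph theorem and $s<1$, it is compact on $\mathbf H^s(\Omega)$. If $K\mathbf y_d=\mathbf y_d$, then (2.1) gives $\mathbf u_0=\mathbf 0$, and so $\mathbf y_d=\mathbf 0$. By the Fredholm alternative, every $\mathbf g\in\mathbf H^s(\Omega)$ equals $\mathbf y_0-\mathbf y_d$ for some $\mathbf y_d\in\mathbf H^s(\Omega)$. Therefore
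$$
\mathbf E^\star\mathbf g\in\mathbf H^{1/2}(\Gamma)\qquad\forall\,\mathbf g\in\mathbf H^s(\Omega).\tag{5.3}
$$

Take $\mathbf g=\nabla\chi$, where $\chi$ is real and smooth with $\int_\Gamma\chi\,ds=0$. Then $\mathbf z=\mathbf 0$ and $q=\chi+c$. Since $\mathbf E^\star\mathbf g=q\mathbf n\in\mathbf V^0(\Gamma)$, we have $c=0$. Thus $\chi\mathbf n\in\mathbf H^{1/2}(\Gamma)$. We can choose $\chi=1$ near any given boundary point, so $\mathbf n\in\mathbf H^{1/2}(\Gamma)$. By Theorem 2.3, $\Gamma$ is Weil–Petersson. Now (5.3), Theorem 4.1(b) and Lemma 5.5 give (1.3).

Finally, let $\Gamma$ be Weil–Petersson and let (1.3) fail. By Lemma 5.5 there is $\xi\in\mathbb T$ such that $a_{\mathbf g}(\xi)=0$ whenever $\mathbf g\in\mathbf L^4(\Omega)$ and $\mathbf E^\star\mathbf g\in\mathbf H^{1/2}(\Gamma)$. By Theorem 4.1, $\mathbf g\mapsto a_{\mathbf g}(\xi)$ is a nonzero bounded functional on $\mathbf L^4(\Omega)$. The map $\mathbf y_d\mapsto\mathbf g$ is an isomorphism of $\mathbf L^4(\Omega)$, with inverse $\mathbf g\mapsto-\mathbf g-\alpha^{-1}\mathbf E\mathbf E^\star\mathbf g$. This gives the hyperplane, and the last claim follows from the density of polynomials. ∎

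**Corollary 5.6.** *Let $\Omega$ be bounded and convex, and let $\kappa$ be the curvature measure of $\Gamma$, that is, the derivative of the tangent angle. Then (i)–(iii) hold if and only if (1.4) holds.*

*Proof.* Convex maps have the representation
$$
b(\zeta)=b(0)-2\int_{\mathbb T}\log(1-\zeta\bar\eta)\,d\mu(\eta),\tag{5.4}
$$
where $\mu$ is a probability measure and $f$ carries $2\pi\mu$ to $\kappa$; see [18, Chapter 3]. Hence
$$
\|b'\|^2=4\pi\sum_{j\ge1}\frac{|\hat\mu(j)|^2}{j}=4\pi\iint\log\frac1{|\xi-\eta|}\,d\mu(\xi)\,d\mu(\eta).
$$
Since $f$ and $f^{-1}$ are Hölder continuous, this is finite exactly when (1.4) holds.

It remains to show that $\Psi$ is bounded in that case. From (5.4) we get $w\le16w(0)$. So $\operatorname{Re}\Psi$ is bounded and $wb'\in L^2$. Whenever $wb'\in L^2$, (3.5) and Lemma 3.1(a) give
$$
\Psi(r\xi)=-2\int_0^rw(\rho\xi)\,\partial_\rho b(\rho\xi)\,d\rho+O(1),\tag{5.5}
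$$
uniformly in $r$ and $\xi$. The function $\rho\mapsto\arg(1-\rho\xi\bar\eta)$ is monotone with variation at most $\pi/2$. Therefore $\int_0^1|\partial_\rho\theta|\,d\rho\le\pi$, and the imaginary part of (5.5) is bounded. ∎

**Remark 5.7.** The same lemmas give a sharp regularity criterion for the adjoint equation. In a Lipschitz Weil–Petersson domain, $\omega$ and $q$ belong to $H^1(\Omega)$ for every $\mathbf g\in\mathbf L^{2+}(\Omega)$ if and only if
$$
\int_{\mathbb D}|f''|^2|f'|^{-6}\,dA<\infty .
$$
Sufficiency is Lemma 5.2. Conversely, $h'\in L^2$ implies $awb'\in L^2$, by (4.5) and Lemma 3.1(a). Theorem 4.1 and the compactness of $\mathbb T$ then give $wb'\in L^2$.

## 6. Examples

We construct domains by prescribing $f'$. If $f'$ is bounded and $|\arg f'|\le\pi/8$, then $f$ is injective on $\overline{\mathbb D}$, and (2.3) shows that $f(\mathbb D)$ is a Lipschitz domain.

**Example 6.1 (Hölder continuous normals).** Let $\Gamma$ be of class $C^{1,\gamma}$, $0<\gamma<1$. By the Kellogg–Warschawski theorem $w$ is Hölder continuous, so $\Psi$ is bounded. Thus (i)–(iii) are equivalent to $\mathbf n\in\mathbf H^{1/2}(\Gamma)$, and they hold if $\gamma>1/2$. They can fail for $\gamma=1/2$. Indeed, for small $\epsilon>0$ the function
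$$
b=\epsilon\sum_{j\ge1}2^{-j/2}\zeta^{2^j}
$$
defines a $C^{1,1/2}$ domain with $\|b'\|=\infty$.

For convex domains every $\gamma>0$ suffices. In that case $\kappa$ gives mass $O(r^\gamma)$ to discs of radius $r$, and (1.4) follows. On the other hand, a nonatomic $\mu$ of infinite logarithmic energy in (5.4) gives a convex $C^1$ domain in which (i) fails.

In the next two examples we use
$$
L(\zeta)=\log\frac{A}{1-\zeta},
$$
with $A$ large, so that $\operatorname{Re}L\ge1$ and $|\operatorname{Im}L|<\pi/2$. The function $|L|^c|1-\zeta|^{-2}$ is integrable over $\mathbb D$, or over a nontangential sector at $1$, exactly when $c<-1$.

**Example 6.2 (a sharp threshold among $C^1$ domains).** Let $f'=L^{-\beta}$ with $\beta>0$, and take $A$ so large that $|\arg f'|\le\pi/8$. The boundary is $C^1$, and it is analytic except at $f(1)$. By (2.3), in suitable coordinates near that point the domain lies above a graph
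$$
x_2=-\Big(\frac{\pi\beta}2+o(1)\Big)\frac{|x_1|}{\log(1/|x_1|)} .
$$
We have $|b'|=\beta|L|^{-1}|1-\zeta|^{-1}$, so $\Gamma$ is Weil–Petersson for every $\beta$. Since $w=|L|^{2\beta}$, we have $wb'\in L^2$ exactly when $\beta<1/4$.

For $\beta\ge1/4$, condition (1.3) fails because $|\Psi|\ge w$. For $\beta<1/4$, we use (5.5) and $|1-\rho\xi|\asymp(1-\rho)+|1-\xi|$ to obtain
$$
|\Psi(r\xi)|\le C+C\int_0^r\frac{|L(\rho\xi)|^{2\beta-1}}{|1-\rho\xi|}\,d\rho\le Cw(r\xi).
$$
So (1.3) holds. Hence the optimal flow has finite energy for all targets in $\mathbf L^{2+}(\Omega)$ exactly when the coefficient $\pi\beta/2$ is less than $\pi/8$. Otherwise some polynomial target produces infinite energy.

**Example 6.3 (the imaginary part of $\Psi$ is needed).** Let $b=\epsilon\exp(iL^\gamma)$, with $1/4\le\gamma<1/2$ and $\epsilon>0$ small. Since $|\operatorname{Im}L^\gamma|\le\pi/4$, the function $b$ is uniformly small. Moreover
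$$
|b'|\asymp|L|^{\gamma-1}|1-\zeta|^{-1}\in L^2 .
$$
Thus $\Gamma$ is Weil–Petersson and $w$ is bounded. By Theorem 4.1 and Remark 5.7, for every target in $\mathbf L^{2+}(\Omega)$ the adjoint vorticity is bounded, and both it and the adjoint pressure belong to $H^1(\Omega)$.

Nevertheless (1.3) fails. On the radius $(0,1)$, put $t=L^\gamma$. There $w=e^{-2\epsilon\cos t}$ and $\theta=\epsilon\sin t$, so (5.5) gives
$$
\operatorname{Im}\Psi(r)=-2\epsilon\int_{L(0)^\gamma}^{L(r)^\gamma}e^{-2\epsilon\cos t}\cos t\,dt+O(1)=c\,L(r)^\gamma+O(1).
$$
Here $c>0$, because the integrand has negative mean over a period. Since $|\Psi|$ is slowly varying, $|\Psi|\ge c'|L|^\gamma$ in a nontangential sector at $1$, for some $c'>0$. In that sector
$$
|\Psi b'|^2\ge c''|L|^{4\gamma-2}|1-\zeta|^{-2},
$$
which is not integrable. By Theorem 5.1, some polynomial target has an optimal control outside the energy space. Hence $\Psi$ cannot be replaced by $|f'|^{-2}$ in (1.3).
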